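\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathrsfs}
\usepackage{stmaryrd}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\defined}{\mathrel{\mathop:}=}
\newcommand{\Prp}{\mathcal{P}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\LangT}{\mathcal{L}^{\bullet}}
\newcommand{\KB}{\mathcal{KB}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\RM}{\mathscr{R}}
\newcommand{\limp}{\rightarrow}
\newcommand{\typ}{{\bullet}}
\newcommand{\sat}{\Vdash}
\newcommand{\twiddle}{\mathrel|\joinrel\sim}
\newcommand{\ntwiddle}{\not\twiddle}
\newcommand{\Cn}[2]{\mathit{Cn}_{#1}(#2)}
\newcommand{\states}[1]{\llbracket#1\rrbracket^{\RM}}
\newcommand{\Post}[1]{\textbf{P#1}}

\title{A Short Proof of the Impossibility Theorem for Propositional Typicality Logic}
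\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Propositional Typicality Logic (PTL) has an operator that selects the most normal valuations satisfying a sentence. Booth, Casini, Meyer and Varzinczak proved that, over a finite vocabulary of at least two atoms, six natural postulates for PTL entailment are jointly inconsistent. We give a shorter proof in the same setting. It consists of one case distinction, the chaining of two implications, and a countermodel with two possible valuations. The proof uses only four of the six postulates, namely Inclusion, Cumulativity, Conditional Rationality and Strict Entailment, and so it also strengthens the theorem. Any three of these four postulates can be satisfied together.
\end{abstract}

\section{Introduction}\label{Introduction}

Propositional Typicality Logic (PTL)~\cite{BoothEtAl2012} adds to the propositional language sentences $\typ\alpha$, true at the most normal valuations satisfying~$\alpha$. A defeasible conditional in the sense of Kraus, Lehmann and Magidor (KLM)~\cite{KrausEtAl1990} then becomes an implication $\typ\alpha\limp\beta$. The operator may also stand to the right of an implication, as in $\alpha\limp\typ\alpha$, which says that every $\alpha$-situation is a typical one.

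This freedom makes it hard to say what a knowledge base should entail. Booth et al.~\cite[Section~4]{BoothEtAl2019} showed that, given two or more atoms, no consequence operator for PTL has all of the properties called Inclusion, Cumulativity, Ampliativeness, Conditional Rationality, Strict Entailment and Typical Entailment. In their argument rational monotonicity forces a choice between two conditionals, and the two are excluded in different ways. The first is excluded by Typical Entailment and a countermodel. The second is excluded by Strict Entailment and another countermodel, with the help of a closure lemma and an argument about minimal valuations.

In this paper we use a knowledge base for which the two options are mirror images, so that one argument excludes both. The knowledge base also turns either option into a propositional sentence in a single step. Neither the closure lemma nor the argument about minimal valuations is then needed, and Typical Entailment and Ampliativeness disappear from the hypotheses. The proof relies on the definitions alone.

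Section~\ref{Preliminaries} fixes those definitions. Section~\ref{Result} lists the postulates and proves the theorem. Section~\ref{Discussion}, which the proof does not depend on, examines the role of the four remaining postulates. Section~\ref{RelatedWork} sets out what is taken from earlier work, and Section~\ref{Conclusion} concludes.

\section{Logical preliminaries}\label{Preliminaries}

We adopt the setting and notation of Booth et al.~\cite{BoothEtAl2019}. Throughout, $\Prp$ is a finite set of atoms containing two distinct atoms $p$ and~$q$. The propositional sentences over~$\Prp$, including $\top$ and $\bot$, form the set~$\Lang$, and the valuations of~$\Prp$ form the set~$\U$.

\subsection{Rational conditionals}

A binary relation $\twiddle$ on $\Lang$ is a \emph{rational conditional}~\cite{KrausEtAl1990,LehmannMagidor1992} if it obeys the following rules, where $\models$ is classical validity:
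\begin{gather*}
(\text{Ref})\ \ \alpha\twiddle\alpha
\qquad
(\text{RW})\ \frac{\alpha\twiddle\beta,\ \ \models\beta\limp\gamma}{\alpha\twiddle\gamma}
\\[1ex]
(\text{And})\ \frac{\alpha\twiddle\beta,\ \ \alpha\twiddle\gamma}{\alpha\twiddle\beta\land\gamma}
\qquad
(\text{Or})\ \frac{\alpha\twiddle\gamma,\ \ \beta\twiddle\gamma}{\alpha\lor\beta\twiddle\gamma}
\\[1ex]
(\text{LLE})\ \frac{\models\alpha\leftrightarrow\beta,\ \ \alpha\twiddle\gamma}{\beta\twiddle\gamma}
\\[1ex]
(\text{CM})\ \frac{\alpha\twiddle\gamma,\ \ \alpha\twiddle\beta}{\alpha\land\beta\twiddle\gamma}
\qquad
(\text{RM})\ \frac{\alpha\twiddle\gamma,\ \ \alpha\ntwiddle\lnot\beta}{\alpha\land\beta\twiddle\gamma}
\end{gather*}
Only the last three occur in the proof of the theorem.

\subsection{Propositional Typicality Logic}

The language $\LangT$ is generated from the atoms, $\top$ and $\bot$ by the Boolean connectives and the unary operator~$\typ$. A \emph{knowledge base} is any subset of~$\LangT$.

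\begin{definition}[Ranked interpretation]
A \textbf{ranked interpretation} is a map $\RM:\U\longrightarrow\mathbb{N}\cup\{\infty\}$ whose finite values form a (possibly empty) initial segment of~$\mathbb{N}$. The valuations of finite rank are called \textbf{possible}, and $\U^{\RM}$ denotes the set of them.
\end{definition}

Each $\alpha\in\LangT$ has an extension $\states{\alpha}\subseteq\U^{\RM}$. Atoms, constants and Boolean connectives are evaluated classically within $\U^{\RM}$, and $\states{\typ\alpha}$ consists of the elements of least rank in $\states{\alpha}$. We call $\RM$ a \emph{model} of $\alpha$, written $\RM\sat\alpha$, when $\states{\alpha}=\U^{\RM}$. Thus $\RM\sat\alpha\limp\beta$ means $\states{\alpha}\subseteq\states{\beta}$, and implications can be chained. A model of a knowledge base is a model of all its members.

\begin{definition}[Ranked consequence]
For $\KB\subseteq\LangT$, the set $\Cn{0}{\KB}$ consists of those $\alpha\in\LangT$ such that every model of $\KB$ is a model of~$\alpha$.
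\end{definition}

\begin{definition}[Induced conditional]
The conditional \textbf{induced} by a set $X\subseteq\LangT$ is the relation $\{(\alpha,\beta)\in\Lang\times\Lang\mid\typ\alpha\limp\beta\in X\}$.
\end{definition}

\section{The impossibility result}\label{Result}

A \emph{PTL consequence operator} is an arbitrary map $\Cn{?}{\cdot}$ from subsets of $\LangT$ to subsets of~$\LangT$. Here are the six postulates in the theorem of Booth et al.~\cite{BoothEtAl2019}, under their original numbers. Each is required for all $\KB,\KB'\subseteq\LangT$.

\begin{description}
\item[P1] $\KB\subseteq\Cn{?}{\KB}$ \hfill(Inclusion)
\item[P2] $\KB\subseteq\KB'\subseteq\Cn{?}{\KB}$ implies $\Cn{?}{\KB'}=\Cn{?}{\KB}$ \hfill(Cumulativity)
\item[P3] $\Cn{0}{\KB}\subseteq\Cn{?}{\KB}$ \hfill(Ampliativeness)
\item[P5] $\Cn{?}{\KB}$ induces a rational conditional \hfill(Conditional Rationality)
\item[P8] $\Cn{?}{\KB}\cap\Lang=\Cn{0}{\KB}\cap\Lang$ \hfill(Strict Entailment)
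\item[P10] $\Cn{?}{\KB}$ and $\Cn{0}{\KB}$ contain the same sentences of the form $\typ\top\limp\alpha$ with $\alpha\in\Lang$ \hfill(Typical Entailment)
\end{description}

\begin{theorem}\label{Impossibility}
Over a finite set of at least two atoms, no PTL consequence operator satisfies \Post{1}, \Post{2}, \Post{5} and~\Post{8}. In particular, the six postulates above are jointly inconsistent.
\end{theorem}

\begin{proof}
Suppose that $\Cn{?}{\cdot}$ satisfies the four postulates. Let
\begin{equation}\label{TheKB}
\KB\defined\{\typ\top\limp p,\ \ q\limp\typ q,\ \ \lnot q\limp\typ\lnot q\},
\end{equation}
and let $\twiddle$ be the conditional induced by $\Cn{?}{\KB}$. It is rational by \Post{5}, and $\top\twiddle p$ by~\Post{1}. If $\top\twiddle\lnot q$, then (CM) gives $\top\land\lnot q\twiddle p$; otherwise (RM) gives $\top\land q\twiddle p$. By (LLE), therefore, $\ell\twiddle p$ for some $\ell\in\{q,\lnot q\}$.

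Put $\KB'\defined\KB\cup\{\typ\ell\limp p\}$. By \Post{1} and the choice of $\ell$ we have $\KB\subseteq\KB'\subseteq\Cn{?}{\KB}$, so \Post{2} gives $\Cn{?}{\KB'}=\Cn{?}{\KB}$. Applying \Post{8} to both sides,
\[
\Cn{0}{\KB'}\cap\Lang=\Cn{0}{\KB}\cap\Lang.
\]
The left-hand side contains $\ell\limp p$, because $\KB'$ contains $\ell\limp\typ\ell$ and $\typ\ell\limp p$. Hence $\ell\limp p$ holds in every model of~$\KB$.

Now give rank $0$ to one valuation satisfying $p\land\lnot\ell$, rank $1$ to one valuation satisfying $\lnot p\land\ell$, and rank $\infty$ to all others. This is a model of~$\KB$: the valuation of rank~$0$ satisfies~$p$, and each of $q$ and $\lnot q$ holds at just one possible valuation, which is therefore of least rank in its extension. But $\ell\limp p$ fails at the valuation of rank~$1$, a contradiction.
\end{proof}

\section{The role of the postulates}\label{Discussion}

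Conditional Rationality served only to obtain $q\twiddle p$ or $\lnot q\twiddle p$ from $\top\twiddle p$. Theorem~\ref{Impossibility} therefore remains true, with the rest of the proof unchanged, if \Post{5} is weakened to require only (LLE) and \emph{negation rationality}~\cite[Section~5.4]{KrausEtAl1990}:
\[
\text{if }\alpha\twiddle\gamma,\text{ then }\alpha\land\beta\twiddle\gamma\text{ or }\alpha\land\lnot\beta\twiddle\gamma.
\]
On the other hand, none of the four postulates can simply be deleted.

\begin{proposition}\label{Independence}
Any three of \Post{1}, \Post{2}, \Post{5} and \Post{8} are satisfied by some PTL consequence operator.
\end{proposition}

\begin{proof}
\emph{Without} \Post{5}. Take $\Cn{0}{\cdot}$. Here \Post{1} and \Post{8} are immediate. If $\KB\subseteq\KB'\subseteq\Cn{0}{\KB}$, then $\KB$ and $\KB'$ have the same models, which gives~\Post{2}.

\emph{Without} \Post{8}. Take $\Cn{?}{\KB}\defined\LangT$. Then \Post{1} and \Post{2} are immediate, and the induced conditional is $\Lang\times\Lang$, which is rational.

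\emph{Without} \Post{2}. Take $\Cn{?}{\KB}\defined\Cn{0}{\KB}\cup(\LangT\setminus\Lang)$. Then \Post{1} and \Post{8} are immediate, and the induced conditional is again $\Lang\times\Lang$.

\emph{Without} \Post{1}. Take
\[
\Cn{?}{\KB}\defined(\Cn{0}{\KB}\cap\Lang)\cup\{\typ\alpha\limp\beta\mid\alpha,\beta\in\Lang,\ \alpha\limp\beta\in\Cn{0}{\KB}\}.
\]
Then \Post{8} is immediate. This set is contained in $\Cn{0}{\KB}$ and depends only on the models of $\KB$, so \Post{2} follows as in the first case. Let $W$ be the set of valuations that are possible in some model of~$\KB$. The induced conditional relates $\alpha$ to $\beta$ exactly when $\alpha\limp\beta$ is true throughout~$W$. This relation satisfies (Ref), (RW), (And), (Or) and (LLE) by classical logic. It is preserved when the antecedent is strengthened, so it satisfies (CM) and (RM) too.
\end{proof}

Booth et al.~\cite{BoothEtAl2019} also consider the following strengthening of~\Post{5}.
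\begin{description}
\item[P6] Each $\Cn{?}{\KB}$ equals $\{\alpha\in\LangT\mid\RM\sat\alpha\}$ for some ranked interpretation~$\RM$ \hfill(Single Model)
\end{description}
With this postulate, the same knowledge base yields a contradiction without Cumulativity.

\begin{proposition}\label{SingleModel}
Over a finite set of at least two atoms, no PTL consequence operator satisfies \Post{1}, \Post{6} and~\Post{8}.
\end{proposition}

\begin{proof}
Suppose one does. Let $\KB$ be as in~\eqref{TheKB} and let $\RM$ be given by~\Post{6}. By \Post{1}, $\RM$ is a model of~$\KB$. Choose $\ell\in\{q,\lnot q\}$ true at some valuation of rank~$0$, or arbitrarily if $\U^{\RM}=\emptyset$. Then
\[
\states{\ell}\subseteq\states{\typ\ell}\subseteq\states{\typ\top}\subseteq\states{p}.
\]
So $\ell\limp p\in\Cn{?}{\KB}$, and \Post{8} gives $\ell\limp p\in\Cn{0}{\KB}$. This is refuted by the model at the end of the proof of Theorem~\ref{Impossibility}.
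\end{proof}

\section{Related work}\label{RelatedWork}

PTL is due to Booth, Meyer and Varzinczak~\cite{BoothEtAl2012}. An impossibility theorem for its entailment relations appeared in the conference paper of Booth et al.~\cite{BoothEtAl2015}. The statement treated here is that of the journal version~\cite[Section~4]{BoothEtAl2019}, whose proof is the closest to ours and the simplest earlier proof of that statement known to us.

That proof uses the knowledge base $\{\typ\top\limp p,\ \typ\lnot p\limp\typ q\}$. A one-rank model and \Post{10} exclude $\typ\top\limp\lnot q$, so that (RM) and (LLE) yield $\typ q\limp p$. A lemma derived from \Post{1}--\Post{3} shows that $\Cn{?}{\KB}$ is closed under ranked consequence. It is applied once to obtain $\typ\lnot p\limp p$ and, after an argument about minimal $\lnot p$-valuations, once more to obtain~$p$. A two-rank model then shows that \Post{8} is violated.

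We owe to that proof the overall plan: derive a conditional from $\typ\top\limp p$ by rationality, combine it with a sentence having $\typ$ in its consequent, and contradict~\Post{8}. For $\ell=q$ our countermodel is also their two-rank model. What is new is the pair of sentences $q\limp\typ q$ and $\lnot q\limp\typ\lnot q$. Its symmetry lets a case distinction take the place of \Post{10} and the one-rank model. Its propositional antecedents ensure that the first sentence obtained by chaining already lies in~$\Lang$. There \Post{8} applies directly, with no call for \Post{3}, the closure lemma or the argument about minimal valuations.

The case distinction itself is an instance of the known fact that rational conditionals satisfy negation rationality~\cite{KrausEtAl1990,LehmannMagidor1992}. Paterson-Jones et al.~\cite{PatersonJonesEtAl2020} pursue the impossibility result in a different language, that of Boolean combinations of conditionals. There a choice between two conditionals can be imposed outright by a disjunction, and we do not claim the idea of forcing such a choice as new.

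\section{Conclusion}\label{Conclusion}

The impossibility theorem for PTL follows directly from the definitions by considering three sentences in two atoms. The proof also locates the conflict more precisely. Booth et al.~\cite[Section~8]{BoothEtAl2019} present their two main entailment relations as a choice between Conditional Rationality and Strict Entailment. Their theorem left room for keeping both by giving up Typical Entailment. Theorem~\ref{Impossibility} shows that, with two or more atoms, no operator satisfying Inclusion and Cumulativity can keep both.

\begin{thebibliography}{9}

\bibitem{BoothEtAl2015}
R.~Booth, G.~Casini, T.~Meyer and I.~Varzinczak.
On the entailment problem for a logic of typicality.
In \emph{Proceedings of the 24th International Joint Conference on Artificial Intelligence (IJCAI)}, pages 2805--2811, 2015.

\bibitem{BoothEtAl2019}
R.~Booth, G.~Casini, T.~Meyer and I.~Varzinczak.
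On rational entailment for Propositional Typicality Logic.
\emph{Artificial Intelligence}, 277:103178, 2019. arXiv:1809.10946.

\bibitem{BoothEtAl2012}
R.~Booth, T.~Meyer and I.~Varzinczak.
PTL: A propositional typicality logic.
In \emph{Proceedings of the 13th European Conference on Logics in Artificial Intelligence (JELIA)}. Springer, 2012.

\bibitem{KrausEtAl1990}
S.~Kraus, D.~Lehmann and M.~Magidor.
Nonmonotonic reasoning, preferential models and cumulative logics.
\emph{Artificial Intelligence}, 44:167--207, 1990.

\bibitem{LehmannMagidor1992}
D.~Lehmann and M.~Magidor.
What does a conditional knowledge base entail?
\emph{Artificial Intelligence}, 55:1--60, 1992.

\bibitem{PatersonJonesEtAl2020}
G.~Paterson-Jones, G.~Casini and T.~Meyer.
A Boolean extension of KLM-style conditional reasoning.
In \emph{First Southern African Conference for AI Research (SACAIR)}, Communications in Computer and Information Science 1342. Springer, 2020.

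\end{thebibliography}

\end{document}
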